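# The limits of stochastic slowdown in evolutionary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mutant that is never at a disadvantage can take longer to fixate than a neutral one. We ask how large this stochastic slowdown can be. We consider $d$-player games in the well-mixed Moran process with exponential fitness, and the ratio $S$ of the conditional average fixation time to its neutral value. For all population sizes $N$ and selection intensities, $S\le 1+\ln\frac{d+1}{2}$ for a defector in a Prisoner's Dilemma, and $S<2\ln d+3.4$ for any advantageous mutant. As $d\to\infty$, the largest possible values are $\ln(d/\ln\ln d)+o(1)$ and $2\ln(2d/\ln\ln d)+o(1)$, provided that $d=o(N)$ and $d^2=o(N\ln\ln d)$, respectively. We also determine the crossover to the absolute maximum, which holds for arbitrary frequency dependent advantage. Finally, slowdown is not confined to weak selection. If $N\to\infty$ with $d\sim c\ln N$, a defector whose fixation probability tends to one can be slower than neutral for $c>1/\ln\frac{e}{e-1}\approx2.18$, and is faster than neutral for smaller $c$. For general advantageous mutants the threshold is $1/\ln\coth\frac14\approx0.71$.

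## 1. Introduction

In an evolutionary game the fitness of a type depends on how common it is. In a finite population without mutation one of two competing types eventually takes over, and selection affects both the probability of this event and the time it requires (Nowak et al., 2004; Ewens, 2004). An advantage always raises the fixation probability. It can also raise the conditional fixation time, an effect known as stochastic slowdown (Altrock et al., 2010).

The onset of slowdown is well understood. The first order in the selection intensity is known for $2\times2$ games (Taylor et al., 2006; Altrock and Traulsen, 2009) and for diffusions with general frequency dependence (Pfaffelhuber and Wakolbinger, 2018). At this order, additional players can strengthen the effect (Wu et al., 2013; Gokhale and Traulsen, 2014).

The height of the maximum has been studied through examples. Altrock, Traulsen and Galla (2012) traced slowdown to the sojourn times in individual states. They found a delay of about 4% in a Prisoner's Dilemma, and remarked on the difficulty of predicting where the effect is largest. Mafessoni and Lachmann (2015) report at most 5% for dominant beneficial alleles. Models with a step-like bias give much longer delays (Altrock et al., 2010).

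Here we ask how slow an advantageous mutant can be when the payoffs and the selection intensity are arbitrary. We are not aware of earlier work on this extremal problem. The answer is governed by the number of players. We give bounds valid for all parameters, find the maximum for large groups up to a vanishing error, and determine the group size at which slowdown survives strong selection.

Section 2 defines the process and the sojourn times. Section 3 treats a simplified model, which is the slowest of all. Section 4 introduces the games, Section 5 contains the results, and Section 6 concludes. The proofs are in the Appendix. Table 1 lists the main symbols.

| Symbol | Definition |
|---|---|
| $N$, $d$ | Population size and number of players, $2\le d\le N$ |
| $s_i$ | Advantage $\ln(f_A/f_B)$ in the state with $i$ mutants |
| $U_k$ | Remaining advantage, $s_{k+1}+\dots+s_{N-1}$ |
| $\phi_j$ | Fixation probability of $j$ mutants |
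| $\tau_j$, $S$ | Conditional sojourn and fixation time, relative to neutral |
| $H_k$, $C_k$ | Harmonic number; Chebyshev polynomial, $C_k(\cos\theta)=\cos k\theta$ |
| $\ell$ | $\ln\ln d$ |

*Table 1: Main symbols.*

## 2. Model

### General Setup

A population consists of $i$ mutants $A$ and $N-i$ wildtypes $B$, with fitness ratio $f_A/f_B=e^{s_i}$. In one step of the Moran process, $i$ increases or decreases by one with probabilities

$$T_i^+=\frac{i\,e^{s_i}}{i\,e^{s_i}+N-i}\,\frac{N-i}{N},\qquad T_i^-=e^{-s_i}T_i^+ .\tag{1}$$

The states $0$ and $N$ are absorbing. We call the mutant *advantageous* if $s_i\ge0$ for $1\le i\le N-1$, and we assume this throughout.

### Fixation Probabilities

The sequence $U_k=\sum_{i=k+1}^{N-1}s_i$ is non-increasing. The standard formula for the fixation probability reads

$$\phi_j=\frac{W_j^-}{W_j^-+W_j^+},\qquad W_j^-=\sum_{k=0}^{j-1}e^{U_k},\qquad W_j^+=\sum_{k=j}^{N-1}e^{U_k}.\tag{2}$$

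We also need the averages

$$g_j=\frac1j\sum_{k=0}^{j-1}e^{U_k-U_{j-1}}\ge1,\qquad h_j=\frac1{N-j}\sum_{k=j}^{N-1}e^{-(U_j-U_k)}\le1.\tag{3}$$

### Sojourn Times

Let $t_{1j}^N=N\tau_j$ be the average time spent in state $j$, starting from one mutant and conditioned on fixation. Every such path visits $j$. The sojourn time is therefore the inverse of the probability to leave $j$ in one step and never return (Ewens, 2004; Altrock et al., 2012),

$$\frac1{t_{1j}^N}=T_j^+\frac{e^{U_j}}{W_j^+}+T_j^-\frac{e^{U_{j-1}}}{W_j^-}.$$

Inserting Eq. (1) gives

$$\tau_j=\frac{je^{s_j}+N-j}{je^{s_j}/h_j+(N-j)/g_j}=\phi_jh_j\,\frac{j+(N-j)e^{-s_j}}{j}.\tag{4}$$

The first form is a weighted harmonic mean of $h_j$ and $g_j$, so $\tau_j\le g_j$. Together with the second form this yields

$$\frac Nj\,\phi_j\,e^{-U_{j-1}}\le\tau_j\le\min\Big\{\frac Nj\,h_j,\ e^{U_0-U_{j-1}}\Big\}.\tag{5}$$

Under neutral evolution $\tau_j=1$, and the conditional fixation time is $t_1^N=N(N-1)$. We study the slowdown factor

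$$S=\frac{t_1^N}{N(N-1)}=\frac1{N-1}\sum_{j=1}^{N-1}\tau_j .\tag{6}$$

## 3. Simplified Model for Extreme Slowdown

Equation (5) gives $\tau_1\le1$ and $\tau_j\le N/j$. Hence every advantageous mutant obeys

$$S\le\frac N{N-1}\,(H_N-1).\tag{7}$$

Suppose now that only state $1$ is biased, as in the toy model of Altrock et al. (2012). Then Eq. (4) gives $\tau_1=1$ and $\tau_j=\phi_jN/j$ for $j\ge2$. As $s_1\to\infty$ all $\phi_j$ tend to one, so Eq. (7) is sharp for every $N$.

This example shows the mechanism. A neutral path that lingers is likely to be lost, and conditioning on fixation discards it. An early advantage rescues such paths. If selection is strong below a state $J$ and absent above it, the sojourn times above $J$ rise to $\tau_j\approx N/j$, and $S\approx\ln(N/J)$. The question is thus how abruptly a game can switch selection off.

## 4. Game Dynamics

Individuals interact in random groups of size $d$. With $k$ co-players of type $A$, an $A$ receives $a_k$ and a $B$ receives $b_k$. The average payoffs are

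$$\pi_A=\sum_{k=0}^{d-1}\frac{\binom{i-1}k\binom{N-i}{d-1-k}}{\binom{N-1}{d-1}}a_k,\qquad \pi_B=\sum_{k=0}^{d-1}\frac{\binom ik\binom{N-1-i}{d-1-k}}{\binom{N-1}{d-1}}b_k .\tag{8}$$

Fitness is $e^{\beta\pi}$ with selection intensity $\beta>0$, so $s_i=\beta(\pi_A-\pi_B)$ is a polynomial in $i$ of degree less than $d$. Every such polynomial arises from a game. Indeed, the coefficient of $a_k$ vanishes at $i=1,\dots,k$ but not at $i=k+1$, so these $d$ coefficients form a basis.

We call $A$ *dominant* if $a_k\ge b_k$ and $a_k\ge b_{k+1}$ for all admissible $k$. Switching to $A$ then never lowers a player's payoff, and $A$ does at least as well as $B$ within every mixed group. The main example is defection in a Prisoner's Dilemma, where $a_k>b_k$, both payoffs decrease with $k$, and $b_0>a_{d-1}$. By Pascal's rule,

$$\binom{N-1}{d-1}(\pi_A-\pi_B)=\sum_{k=0}^{d-1}(a_k-b_k)\binom{i-1}k\binom{N-1-i}{d-1-k}+\sum_{k=0}^{d-2}(a_k-b_{k+1})\binom{i-1}k\binom{N-1-i}{d-2-k}.$$

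A dominant mutant is therefore advantageous. Comparing term by term also gives

$$s_{i+1}\ge\Big(1-\frac{d-1}{N-1-i}\Big)s_i,\qquad 1\le i\le N-2.\tag{9}$$

We use no other consequence of dominance. For $d=2$, Eq. (9) holds for every advantageous mutant, because $s_i$ is a non-negative combination of $i-1$ and $N-1-i$.

The *lone defector game* has $a_0=1$ and all other payoffs zero. For this game,

$$s_i=\beta\binom{N-i}{d-1}\Big/\binom{N-1}{d-1},\qquad U_k=\frac{\beta N}d\binom{N-k}d\Big/\binom Nd .\tag{10}$$

It is the limit $\varepsilon\to0$ of the Prisoner's Dilemmas $b_k=-2\varepsilon k$, $a_k=b_k+\varepsilon+\delta_{k0}$. By continuity, strict dilemmas approximate its values of $S$ and $\phi_1$ arbitrarily well.

## 5. Results and Discussion

### Arbitrary Population Size and Selection Intensity

**Result 1.** *Let $2\le d\le N$ and $\beta>0$. A dominant mutant obeys*

$$\max_j\tau_j\le\frac{d+1}2,\qquad S\le1+\ln\frac{d+1}2.\tag{11}$$

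*An advantageous mutant obeys*

$$\max_j\tau_j\le11d^2,\qquad S\le1+\ln(11d^2)<2\ln d+3.4.\tag{12}$$

The proof is in Appendix A. To see how tight Eq. (11) is, take $N=d+1$, $b_0=-1$ and all other payoffs zero. This realizes the model of Section 3. As $\beta\to\infty$ we find $\tau_2\to(d+1)/2$, so the bound on the sojourn times is sharp for every $d$. We also find $S\to\frac{d+1}{d}(H_{d+1}-1)$, which is within $0.73$ of the bound on $S$.

In $2\times2$ games, an advantageous mutant thus never spends more than 50% extra time in any state. Its total delay is below 41%, and it approaches 25% in the example with $N=3$.

### Large Groups

Let $S_{\rm dom}(N,d)$ and $S_{\rm adv}(N,d)$ be the suprema of $S$ over all $\beta$ and all games with a dominant or an advantageous mutant, respectively. Put $\xi=d^2/(4N)$ and

$$G(\xi,y)=2\sqrt{\xi(\xi+y)}+2y\operatorname{arsinh}\sqrt{\xi/y}.\tag{13}$$

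This function is homogeneous of degree one. It increases strictly in $y$ from $G(\xi,0)=2\xi$ to infinity, and $G\sim4\sqrt{\xi y}$ as $y/\xi\to\infty$.

**Result 2.** *Let $d\to\infty$, with $N\ge d$ depending on $d$, and write $\ell=\ln\ln d$.*

*(a) If $\limsup d/N<1$, then*

$$S_{\rm dom}(N,d)=\ln\Big(\frac N\ell\,\ln\frac N{N-d}\Big)+o(1).\tag{14}$$

*The lone defector game attains this value at $\beta=6d\ln d/N$.*

*(b) If $\limsup d^2/(N\ell)<2$, then*

$$S_{\rm adv}(N,d)=\ln(N/J)+o(1),\qquad\text{where }G(\xi,J)=\ell.\tag{15}$$

*(c) If $\liminf d^2/(N\ell)>2$, then $S_{\rm adv}(N,d)=H_N-1+o(1)$.*

The proof is in Appendix B. In sufficiently large populations $N$ drops out:

$$S_{\rm dom}=\ln\frac d{\ln\ln d}+o(1)\quad\text{if }d=o(N),\qquad S_{\rm adv}=2\ln\frac{2d}{\ln\ln d}+o(1)\quad\text{if }d^2=o(N\ell).$$

Slowdown in the Prisoner's Dilemma is therefore unbounded, and both leading terms in Result 1 are sharp.

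The factor two reflects two different scales. Under dominance, Eq. (9) lets selection decay only over about $N/d$ states. A general non-negative polynomial can decay over about $N/d^2$ states. Part (c) shows that groups slightly larger than $\sqrt{2N\ln\ln N}$ already reach the absolute limit (7).

### Strong Selection

For a fixed $2\times2$ Prisoner's Dilemma, slowdown occurs only for $\beta$ up to order $1/N$ (Altrock et al., 2012). At fixed $\beta$, fixation takes of order $N\ln N$ steps (Antal and Scheuring, 2006). This changes once the group size is logarithmic in $N$.

**Result 3.** *Let $d\to\infty$ and $0<\lambda<\infty$.*

*(a) If $\liminf d^{-1}\ln(N\phi_1)\ge\lambda$, then*

$$\limsup S\le\begin{cases}-\ln(1-e^{-\lambda})&\text{for dominant mutants,}\\ 2\ln\coth(\lambda/2)&\text{for advantageous mutants.}\end{cases}\tag{16}$$

*(b) Suppose that $d^{-1}\ln N\to\lambda$, and fix $\beta_0>0$. Each class contains games with $0\le\pi_A-\pi_B\le1$ for which $S$ converges to the bound (16) and $\phi_1=1-e^{-\beta}+o(1)$, uniformly for $\beta_0\le\beta\le\ln N$. In the dominant class, the lone defector game has this property.*

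The proof is in Appendix C. For $d\sim c\ln N$ we have $\lambda=1/c$, and the two bounds equal one at

$$c_{\rm dom}=\frac1{\ln\frac e{e-1}}\approx2.18,\qquad c_{\rm adv}=\frac1{\ln\coth\frac14}\approx0.71.$$

Below the threshold, every mutant of the class with $\phi_1$ bounded away from zero is faster than neutral for large $N$. Above it, there are games that show slowdown throughout the range $\beta_0\le\beta\le\ln N$. At $\beta=\ln N$ such a mutant fixates with probability tending to one, and it still takes longer than a successful neutral mutant.

## 6. Conclusions

The size of the interacting groups limits stochastic slowdown, whatever the payoffs, the population size and the selection intensity. The modest delays observed in two-player games are thus unavoidable. Larger groups permit a delay that grows logarithmically. Among Prisoner's Dilemmas it is asymptotically largest when only a lone defector gains appreciably.

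Result 2 does not cover the boundary cases $d/N\to1$ in part (a) and $d^2/(N\ell)\to2$ between parts (b) and (c). Our estimates of its error terms decay very slowly, so Result 1 is the statement to use for small groups. The exact supremum of $S$ at fixed $d$ remains open.

## Appendix

## A. Uniform Bounds

Comparison with an integral gives

$$\frac1N\sum_{i=1}^N\min\Big\{\Gamma,\frac{\eta N}i\Big\}\le\eta\Big(1+\ln\frac\Gamma\eta\Big),\qquad0<\eta\le\Gamma.\tag{A.1}$$

Suppose that all $\tau_j\le\Gamma$, where $\Gamma\ge1$. Since $\tau_1\le1$, Eq. (5) bounds $S$ by the mean of $\min\{\Gamma,N/i\}$ over $i=2,\dots,N$. This is at most the mean over $i=1,\dots,N$, so $S\le1+\ln\Gamma$. It remains to bound the sojourn times.

### Dominant Mutants

Write $m=N-j$. We first show by induction on $m$ that

$$\frac1{h_j}\ge1+\frac{m-d}{d+1}(1-e^{-s_j}).\tag{A.2}$$

This is trivial for $m\le d$. For $m>d$, put $q=1-e^{-s_{j+1}}$. The recursion $mh_j=1+(1-q)(m-1)h_{j+1}$ and the induction hypothesis give

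$$\frac1{h_j}\ge\frac{1+\frac{m-1-d}{d+1}q}{1-\frac d{d+1}q}\ge1+\frac{m-1}{d+1}\,q.$$

Equation (9) and concavity of $1-e^{-s}$ give $q\ge\frac{m-d}{m-1}(1-e^{-s_j})$, which proves (A.2).

Let $\Gamma=(d+1)/2$. By Eq. (5) we may assume $2\le j<N/\Gamma$. Put $s=s_j$, $p=(d-1)/m$ and $\vartheta=jp/2$. Then $\vartheta<1$ and $m\ge d$. By Eq. (4), the claim $\tau_j\le\Gamma$ is equivalent to

$$\frac jm\,e^s\Big(\frac\Gamma{h_j}-1\Big)\ge1-\frac\Gamma{g_j}.\tag{A.3}$$

By (A.2) and $e^s\ge1+s$, the left side is at least $\vartheta+\frac{j(m-1)}{2m}s$.

For the right side, Eq. (9) gives

$$s_{j-l}\le\bar s_l:=s\binom{m-1+l}{d-1}\Big/\binom{m-1}{d-1}\le s(1-p)^{-l}.$$

Let $D=\bar s_1+\dots+\bar s_{j-1}$. The $\bar s_l$ are non-decreasing, so their $l$-th partial sum is at most $lD/(j-1)$. Convexity of the exponential then gives $g_j\le(1+e^D)/2$. The right side of (A.3) is therefore at most

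$$\tanh(D/2)\le\min\{1,D/2\}\le\vartheta+(1-\vartheta)D/2.$$

It suffices to show that

$$(1-\vartheta)D\le\frac{j(m-1)}m\,s.\tag{A.4}$$

If $j\le m$, then $j-1\le j(m-1)/m$, and (A.4) follows from

$$\sum_{l=1}^{j-1}(1-p)^{-l}=(j-1)\sum_{r\ge0}\frac{j(j+1)\cdots(j+r-1)}{(r+1)!}\,p^r\le(j-1)\sum_{r\ge0}\vartheta^r.$$

If $j>m$, then $\vartheta<1$ forces $d=2$, and $D=s(j-1)(j+2m-2)/(2m-2)$. With $u=j-1\ge2$ and $v=2m-2$, Eq. (A.4) reduces to $(v-u)^2\ge u+u^2-u^3$. The right side is negative, so Eq. (11) is proved.

### Advantageous Mutants

We use two classical inequalities (Borwein and Erdélyi, 1995, Section 5.1). Let $P$ have degree at most $d$ and maximum modulus $\|P\|$ on an interval of length $M$. Markov's inequality states that $\|P'\|\le2d^2\|P\|/M$. Chebyshev's inequality states that, at distance at most $y$ from the interval,

$$|P|\le C_d(1+2y/M)\|P\|\le e^{2d\sqrt{y/M}}\|P\|.$$

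The sequence $U_k$ is a polynomial in $k$ of degree at most $d$. Let $M\ge2d^2$ and $j+M\le N-1$, and put $\Delta=U_j-U_{j+M}$. The polynomial $P=U-(U_j+U_{j+M})/2$ is bounded by $\Delta/2$ at the integers of $[j,j+M]$. As in Ehlich and Zeller (1964), Markov's inequality gives $\|P\|\le\Delta/2+\|P'\|/2\le\Delta/2+\|P\|/2$. Hence $\|P\|\le\Delta$ and $\|P'\|\le2d^2\Delta/M$. Applying Chebyshev's inequality to $P'$ and integrating over $[0,j]$, we obtain

$$U_0-U_j\le\tfrac12z^2e^z\,(U_j-U_{j+M}),\qquad z=2d\sqrt{j/M}.\tag{A.5}$$

If $U_0-U_j\le1$, Eq. (5) gives $\tau_j\le e$. Otherwise (A.5) gives $U_j-U_{j+M}\ge M/(2ed^2j)$ for all admissible $M\ge4d^2j$. Then $(N-j)h_j\le(4+2e)d^2j$, and $\tau_j\le Nh_j/j\le1+10d^2$. This proves Eq. (12).

## B. Large Groups

All limits refer to $d\to\infty$. The *contribution* of a set of states is the sum of $\tau_i/N$ over that set. By Eq. (7), $S$ equals the total contribution plus $o(1)$. By Eq. (5), the states $i>j$ contribute at most $\ln(N/j)$.

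### Two Criteria

**Upper criterion.** *Fix $0<\varepsilon<1$ and put $k_0=\lfloor N/\ln^2d\rfloor$. Suppose that $1\le j\le N/\sqrt d$, that $j<k\le(1-\varepsilon)N$, and that*

$$U_0-U_j\le e^{(1-\varepsilon)\ell}(U_j-U_k).\tag{B.1}$$

*Then $S\le\max\{\ln(N/j),(2-\varepsilon)\ln d\}+o(1)$. If $k\le k_0$, then $S\le\ln(N/j)+o(1)$.*

*Proof.* If $U_0-U_j\le\frac14\ln d$, Eq. (5) shows that the states $i\le j$ contribute at most $d^{-1/4}$. Otherwise $U_j-U_k\ge2\Delta$ with $\Delta=\frac18(\ln d)^\varepsilon$, and there are two cases.

Suppose first that $U_j-U_{k_0}\ge\Delta$, which always holds if $k\le k_0$. For $i\le j$ we then have $h_i\le k_0/N+e^{-\Delta}\le2/\ln^2d$. By Eqs. (5), (12) and (A.1), these states contribute $O(1/\ln d)$.

In the remaining case $U_{k_0}-U_k\ge\Delta$, so $h_i\le1-\varepsilon+o(1)$ for all $i\le k_0$. By the same three equations, these states contribute at most $(2-2\varepsilon+o(1))\ln d$. The others contribute $O(\ell)$. ∎

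**Lower criterion.** *Put $\nu=\lceil N/d^2\rceil$ and let $\nu\le j<N$. If*

$$U_{\nu-1}\ge3\ln d,\qquad U_j\le1,\qquad\sum_{i=j+1}^{N-1}\frac{U_{i-1}}i\to0,\tag{B.2}$$

*then $S\ge H_N-H_j-o(1)$.*

*Proof.* We have $1-\phi_j\le W_j^+/W_j^-\le eN/(\nu d^3)\le e/d$. Equation (5) gives $S\ge(1-e/d)\sum_{i=j+1}^{N-1}(1-U_{i-1})/i$. The claim follows because $H_N-H_j\le2\ln d$. ∎

### Proof of Result 2(a)

Put $\mu=\ln\frac N{N-d}$, which is bounded and of order $d/N$.

For the upper bound take $j=\lfloor(1-2\varepsilon)\ell/\mu\rfloor$ and $k=2j\le k_0$, with $\varepsilon<1/2$. For $i\le k$, Eq. (9) gives $s_{i+1}\ge e^{-\mu(1+o(1))}s_i$. Hence $s_i\le e^{(1-\varepsilon)\ell}s_{i+j}$ for $i\le j$, and summing gives (B.1).

For the lower bound take the lone defector game with $\beta N/d=6\ln d$. Equation (10) gives

$$U_k\le6e^{-\mu k}\ln d,\qquad U_{\nu-1}\ge6\Big(1-\frac{(\nu-1)d}{N-\nu}\Big)\ln d\ge3\ln d.$$

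For $j=\lceil(1+\varepsilon)\ell/\mu\rceil$ we have $U_j\le6(\ln d)^{-\varepsilon}$, and the sum in (B.2) is at most $6(\ln d)^{-\varepsilon}N/(jd)\to0$. Letting $\varepsilon\to0$ in both criteria proves Eq. (14).

### Hahn Polynomials

For parts (b) and (c) we must account for the discreteness of the states. Polynomials bounded on $N$ equally spaced points can be exponentially large in $d^2/N$ elsewhere (Coppersmith and Rivlin, 1992; see also Kuijlaars, 2023). We need the exact exponent for polynomials that are non-negative at the integers.

Let $(x)_r=x(x+1)\cdots(x+r-1)$, and let $\alpha\ge0$ be an integer. The Hahn polynomials

$$Q_n(x)=\sum_{r=0}^n\frac{(-n)_r(n+\alpha+1)_r(-x)_r}{(-M)_r(\alpha+1)_r\,r!},\qquad0\le n\le M,\tag{B.3}$$

are orthogonal on $\{0,\dots,M\}$ with weight $\omega(x)=(x+1)_\alpha/\alpha!$. Their squared norms are

$$\|Q_n\|^2=\frac{(M+n+\alpha+1)!\,(M-n)!}{M!^2}\,\frac{n!^2\,\alpha!}{(n+\alpha)!^2\,(2n+\alpha+1)},\tag{B.4}$$

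see Koekoek et al. (2010, Section 9.5). Write $p_n=Q_n/\|Q_n\|$. For $x<0$, all terms in (B.3) are positive and non-decreasing in $|x|$.

Passing to a subsequence, we assume that $\xi/\ell\to\rho\in[0,\infty]$. Part (b) concerns $\rho<1/2$, and part (c) concerns $\rho>1/2$. If $\rho=0$, then $J\sim N\ell^2/(4d^2)$. If $0<\rho<1/2$, then $J/\ell$ has a finite positive limit. In both cases $J$ is of order $N\ell^2/d^2$, and

$$J\to\infty,\qquad\nu=o(J),\qquad\ln(N/J)\sim2\ln d.$$

For fixed $0<\delta<1$, the limit of $G(\xi,(1-\delta)J)/\ell$ is below one, and that of $G(\xi,(1+\delta)J)/\ell$ is above one.

### Upper Bounds in Result 2(b,c)

For part (c) the upper bound is Eq. (7). For part (b), take $j=\lfloor(1-\delta)J\rfloor$, $k=\lfloor(1-\varepsilon)N\rfloor$ and $M=k-j-1$. We verify (B.1) for sufficiently small $\varepsilon$, depending on $\delta$.

If $M\ge2d^2$, then $\rho=0$. Equation (A.5) applies with $z\sim\ell\sqrt{(1-\delta)/(1-\varepsilon)}$, and (B.1) follows.

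If $M<2d^2$, then $j=O(\ell^2)$. Take $\alpha=0$ and $n<d$, and put $\zeta=n(n+1)/(M-d)$. Since $d^3/N^2\to0$, Eq. (B.4) gives

$$\|Q_n\|^2=\frac{M+1}{2n+1}\prod_{l=1}^n\frac{M+1+l}{M+1-l}\ge\frac M{2d}\,e^{\zeta-o(1)}.$$

For $-j\le x<0$ and $0<t<1$, we use $(n-l)(n+1+l)\le n(n+1)$ and $(j)_r/r!\le t^{-r}(1-t)^{-j}$ in (B.3):

$$Q_n(x)\le\sum_{r\ge0}\frac{\zeta^r(j)_r}{r!^2}\le e^{\zeta/t}(1-t)^{-j}.$$

Let $\xi'=d^2/(4(M-d))\ge\zeta/4$ and $t=2\sqrt{\xi'}/(\sqrt{\xi'}+\sqrt{\xi'+j})$. Then $4\xi'(1/t-1/2)-j\ln(1-t)=G(\xi',j)$, so

$$p_n(x)\le\sqrt{2d/M}\;e^{G(\xi',j)+o(1)}.$$

Expand $s_i$ in the basis $p_n(i-j-1)$, $n<d$. The Cauchy–Schwarz inequality and $s_l\ge0$ give, for $1\le i\le j$,

$$s_i\le\Big(\sum_{n<d}p_n(i-j-1)^2\Big)^{1/2}\Big(\sum_{l=j+1}^ks_l^2\Big)^{1/2}\le O(\sqrt\ell)\,e^{G(\xi',j)}(U_j-U_k).$$

Summing over $i\le j$ costs a factor $O(\ell^2)$. By homogeneity, $G(\xi',j)\le(1+o(1))G(\xi,j)/(1-\varepsilon)$, which is below $(1-2\varepsilon)\ell$ for small $\varepsilon$. This proves (B.1).

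Since $\ln(N/j)\sim2\ln d$, the upper criterion gives $S\le\ln(N/j)+o(1)$. Now let $\delta\to0$.

### Lower Bounds in Result 2(b,c)

By Section 4 it suffices to construct a polynomial $s_i$ of degree less than $d$ that is non-negative at the integers. If $\rho=\infty$, we may therefore lower $d$ to $\lceil2\sqrt{N\ln\ln N}\rceil$, for which $\rho=1$. So assume $\rho<\infty$.

Put $y=\lceil(1+\delta)J\rceil$ in part (b) and $y=0$ in part (c). In both cases $\lim G(\xi,y)/\ell>1$. Let $\alpha=0$ if $\rho=0$, and $\alpha=2\lceil\xi/2\rceil$ otherwise. Define

$$j=y+2\nu-1,\qquad M=N-2-j-\alpha,\qquad Y=y+\alpha+1,\qquad R=\lfloor d/\ell\rfloor.$$

Let $n$ range over the $R$ integers with $\lfloor d/2\rfloor-3R<n\le\lfloor d/2\rfloor-2R$, and set

$$K(x)=\sum_np_n(-Y)p_n(x),\qquad\sigma_i=\frac{\omega(x)K(x)^2}{K(-Y)},\qquad x=i-j-\alpha-1.$$

The factor $\omega$ places zeros at consecutive integers, a device familiar from Kahn et al. (1996). As $\alpha$ is even, $\sigma_i\ge0$ at all integers. Also $\sigma_i=0$ for $j<i\le j+\alpha$, so orthogonality gives $\sum_{i=j+1}^{N-1}\sigma_i=1$. For $i\le2\nu-1$ we have $x\le-Y$, and hence $\sigma_i\ge\binom{y+\alpha}\alpha K(-Y)$.

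Uniformly in our range of $n$, we have $n\sim d/2$ and $n^2/M\sim\xi$. Since $\alpha$ and $\xi$ are $O(\ell)$, Eq. (B.4) gives

$$\|Q_n\|^2\le\frac{(M+d)^{\alpha+1}\,\alpha!}{n^{2\alpha+1}}\,e^{n^2/(M-n)}=\frac Nd\,\alpha!\,\xi^{-\alpha}e^{\xi+o(\ell)}.$$

In (B.3) we keep only the term $r=\lfloor\sqrt{\xi(\xi+y)}\rfloor$, which is of order $\ell$:

$$Q_n(-Y)\ge\xi^r\,\frac{(y+\alpha+r)!\,\alpha!}{(y+\alpha)!\,(\alpha+r)!\,r!}\,e^{-o(\ell)}.$$

Using $\nu Rd/N\ge e^{-o(\ell)}$, we arrive at

$$\sum_{i=\nu}^{2\nu-1}\sigma_i\ge Ze^{-o(\ell)},\qquad Z=\frac{e^{-\xi}\,\xi^{\alpha+2r}\,(y+\alpha+r)!^2}{y!\,(y+\alpha)!\,(\alpha+r)!^2\,r!^2}.$$

If $\rho>0$, all arguments are $O(\ell)$, and Stirling's formula gives $\ln Z=G(\xi,y)+o(\ell)$. If $\rho=0$, then $r^2\sim\xi y$ and $Z\ge e^{-\xi}(\xi y)^{2r}/r!^4=e^{4r+o(\ell)}$. In both cases $Z\ge e^{G(\xi,y)-o(\ell)}$.

Finally we damp the tail. The formula

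$$F(i)=\frac{\sin((2R+1)\theta)}{(2R+1)\sin\theta},\qquad\sin^2\theta=\frac{i-j}N,$$

defines a polynomial of degree $R$ in $i$. It has $F(j)=1$ and $R$ real zeros to the right of $j$, so $F(i)\ge1$ for $i\le j$. For $j<i<N$ we have $F(i)^2\le\min\{1,N/(R^2(i-j))\}$.

Set $s_i=\sigma_iF(i)^2/\ell$. Its degree is at most $d-2R+\alpha<d$. It satisfies $U_{\nu-1}\ge e^{G(\xi,y)-o(\ell)}\ge3\ln d$ and $U_j\le1/\ell$. By concavity of the logarithm and $j\ge N/d^2$,

$$\sum_{i>j}\frac{U_{i-1}}i\le\sum_{i>j}s_i\ln\frac ij\le\frac1\ell\ln\Big(1+\frac N{R^2j}\Big)=O\Big(\frac{\ln\ell}\ell\Big).$$

The lower criterion now gives $S\ge H_N-H_j-o(1)$. In part (b) we have $j\sim(1+\delta)J$, and we let $\delta\to0$. In part (c) we have $\nu=j=1$. This completes the proof of Result 2.

## C. Strong Selection

### Proof of Result 3(a)

The bounds (16) are continuous in $\lambda$, so we may assume $N\phi_1\ge e^{\lambda d}$. In particular, $N\ge e^{\lambda d}$.

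We first find a state with strong selection. Equation (2) gives $1/\phi_1=\sum_ke^{-(U_0-U_k)}$, which forces $U_0-U_k>1$ for $k=\lceil e/\phi_1\rceil\le4/\phi_1$. Hence some state $i_*$ satisfies

$$i_*\le4Ne^{-\lambda d},\qquad Ns_{i_*}\ge e^{\lambda d}/4.\tag{C.1}$$

Next we show that long sojourn times require weak selection nearby. Let $E$ be the set of states $j\le N-N/d$ with $\tau_j\ge N/(dj)$. By Eqs. (5), (12) and (A.1),

$$S\le\sum_{j\in E}\frac1j+o(1).\tag{C.2}$$

For $j\in E$, Eqs. (12) and (5) give $j\ge N/(11d^3)>i_*$ and $h_j\ge1/d$. With $M=\lfloor N/d^5\rfloor$ we also have $h_j\le d^{-4}+e^{-(U_j-U_{j+M})}$. Thus $U_j-U_{j+M}\le\ln(2d)$, and for large $d$ there is a state $j'$ with

$$j<j'\le(1+11d^{-2})\,j,\qquad j'\le j+M,\qquad Ns_{j'}\le d^6.\tag{C.3}$$

*Dominant mutants.* Equation (9) gives

$$s_{j'}\ge s_{i_*}\binom{N-1-j'}{d-1}\Big/\binom{N-1-i_*}{d-1}\ge s_{i_*}\Big(1-\frac{j'+d}N\Big)^d.$$

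By (C.1) and (C.3), all $j\in E$ satisfy $j/N\ge1-e^{-\lambda}-o(1)$. Equation (C.2) then gives the first bound.

*Advantageous mutants.* We adapt the interpolation proof of Remez's inequality to a logarithmic scale. Suppose that $\sum_{j\in E}1/j\ge\Lambda+\varepsilon$ along a subsequence, with fixed $\Lambda,\varepsilon>0$. Let $e^{-\Lambda}=x_0<\dots<x_d=1$ be the extremal points of $C_d$, mapped affinely to $[e^{-\Lambda},1]$.

Set $j_0=\min E$. Given $j_k$, put $i_k=j_k'$, and let $j_{k+1}$ be the least element of $E$ that is at least $i_kx_{k+1}/x_k$. By (C.3), the elements of $E$ in $[j_k,\,i_kx_{k+1}/x_k)$ add at most $\ln(x_{k+1}/x_k)+O(d^{-2})$ to the sum in (C.2). The first $d$ steps therefore use at most $\Lambda+O(1/d)$ of this sum. Hence all of $j_0,\dots,j_d$ exist, and $i_{k+1}/i_k\ge x_{k+1}/x_k$.

Lagrange interpolation at $i_0,\dots,i_d$ gives

$$Ns_{i_*}\le d^6\sum_{k=0}^d\prod_{l\ne k}\frac{i_l-i_*}{|i_l-i_k|}\le d^6\sum_{k=0}^d\prod_{l\ne k}\frac1{|1-x_k/x_l|}.$$

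The mapped Chebyshev polynomial alternates between $\pm1$ at the $x_k$, so the last sum is its modulus at zero. This equals $C_d(\coth(\Lambda/2))\le\coth^d(\Lambda/4)$. Comparison with (C.1) gives $e^\lambda\le\coth(\Lambda/4)$, that is, $\Lambda\le2\ln\coth(\lambda/2)$. With (C.2) this proves the second bound.

### Proof of Result 3(b)

We use games with $0\le\pi_A-\pi_B\le1$ such that

$$\pi_A-\pi_B=1-o(1)\ \text{ uniformly for }i\le\sqrt N,\qquad\pi_A-\pi_B\le\frac1{N\ln^2N}\ \text{ for }i\ge xN.\tag{C.4}$$

By Eq. (10), the lone defector game satisfies (C.4) with $x\to1-e^{-\lambda}$.

For the advantageous class, let $r=\lfloor(d-1)/2\rfloor$ and $z_i=(1+x-2i/N)/(1-x)$. Choose $x\in(0,1)$ such that $C_r(z_0)^2=N\ln^2N$, which implies $x\to\tanh^2(\lambda/2)$. Take $\pi_A-\pi_B=C_r(z_i)^2/C_r(z_0)^2$. This is $1-O(r/\sqrt N)$ for $i\le\sqrt N$, and $|z_i|\le1$ for $xN\le i\le N$. So (C.4) holds again.

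In both games $U_0-U_k\ge\beta_0\sqrt N/2$ for $k\ge\sqrt N$. Equation (2) then gives $\phi_1=1-e^{-\beta}+o(1)$, and $\phi_j\to1$ uniformly for $j\ge xN$. For these $j$ we also have $U_{j-1}\le1/\ln N$. Equation (5) yields $S\ge\ln(1/x)-o(1)$, which matches the upper bound of part (a).
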